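# Reputation systems under arbitrary sealed collusion: a recovery threshold at large degree and a matching low-degree bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each agent of a random regular directed network rates $c$ others. A fraction $q$ of the agents are honest and rate correctly with probability $p$. The rest collude and issue arbitrary ratings. They know the network and who is honest, but do not see the honest ratings. Put $\alpha=4q^2(2p-1)^2c$, fix $\varepsilon>0$, and let $c$ be a sufficiently large constant. If $\alpha\ge 1-q/2+\varepsilon$, a polynomial-time algorithm finds a partition correlated with the honest set, whatever the coalition does. If $\alpha\le 1-q/2-\varepsilon$, an explicit quota attack defeats all polynomials up to a degree linear in the network size, in the sense of the low-degree likelihood ratio. The threshold is $2-q$ times the Kesten–Stigum point $\alpha=1/2$ associated with independent lies. For $q=1/2$ we also prove that collusion can defeat every estimator, efficient or not, slightly above that point.

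## 1 Introduction

A network without a central authority has to decide whom to trust from the opinions of its own members. Some of those opinions come from the agents it is trying to expose, and these agents will lie in whichever way hides them best.

Manoel and Vicente [1] treated this problem as a spin glass in a random field. In their model a dishonest agent reverses its ratings, which then suffer the same independent noise as honest ones. The resulting cavity equation, with correctly specified parameters, is now well understood [2]. They also tested their algorithm against agents who rate at random, and pointed to targeted attacks as a direction for improvement. Here we drop the assumption that the coalition follows any rule. We ask how many ratings are then needed, and which attack is the most damaging.

Arbitrary lies have been studied in system diagnosis [3] and corruption detection [4, 5], where an honest majority on a good expander can be almost entirely identified. They also appear in crowdsourcing [6] and distributed detection [7]. These works do not locate the point at which weak, sparse ratings become informative.

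For two-community detection without an adversary, that point is the Kesten–Stigum threshold [8, 9]. Robust algorithms reach it when the corrupted fraction is small enough in terms of the distance to the threshold [10–12], and others work at large signal-to-noise ratio [13]. Moitra, Perry and Wein [14] showed that a monotone adversary can move the threshold, and left open the optimal adversary in their model.

We allow any constant fraction of dishonest agents, including a majority. At large degree we find matching algorithmic and low-degree thresholds, both strictly beyond the Kesten–Stigum point. The algorithm exploits the fact that a strong false pattern must be carried by dishonest ratings, so an audit of held-out ratings exposes its authors. A coalition that passes all audits must obey a positivity constraint, which fails when $\alpha>1-q/2$. The extremal attack consists of lying with as little variance as possible.

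Several tools are borrowed. Semidefinite programs built from non-backtracking walks appear in [10, 15], and hold-out validation and low-degree bounds in [16]. The norm bounds in the appendices are those of Haagerup [17] and Bożejko [18]. Hiding a signal by reducing a variance is related to the negative spikes of [19]. The passage from recovery to testing follows [20].

Section 2 defines the model and states the results. Section 3 gives the algorithm and section 4 its analysis. Section 5 constructs the attacks, and section 6 concludes.

## 2 Estimating reputations under collusion

Let $\pi_1,\dots,\pi_c$ be independent uniform permutations of $\{1,\dots,n\}$, conditioned on $\pi_1(i),\dots,\pi_c(i)$ being distinct for every $i$. For fixed $c$ this event has probability bounded away from zero. The network $\mathcal G$ has arcs $(i,\pi_l(i))$, and each arc $(i,j)$ carries a rating $J_{ij}=\pm1$.

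Agent $i$ has reputation $r_i=\pm1$, and $S=\{i:r_i=1\}$ is the honest set. An honest agent reports $J_{ij}=r_j$ with probability $p>1/2$, independently over arcs. A *sealed attack* chooses all remaining ratings as an arbitrary, possibly random, function of $(\mathcal G,r)$, independently of the honest errors. This describes a system in which ratings are submitted before any are revealed.

Fix $q\in(0,1)$ and write
$$b=1-q,\qquad \theta=2p-1,\qquad \mu=(2q-1)\theta,\qquad \alpha=4q^2\theta^2c .$$
Define the standardized reputations $x$ by
$$\mathbf 1_S=q\mathbf 1+\sqrt{qb}\,x. \tag{1}$$
We use $\langle y,z\rangle=n^{-1}\sum_i y_iz_i$ and $|y|^2=\langle y,y\rangle$. Products of vectors are coordinatewise, and $\|\cdot\|$ is the operator norm.

An estimate $\hat r\in\{\pm1\}^n$ is judged by its overlap $|\langle\hat r,x\rangle|$. This vanishes asymptotically for estimates independent of $r$, such as trusting everyone. The absolute value is needed because $r$ and $-r$ can be made indistinguishable when $q=1/2$.

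**Theorem 1.** *Fix $q\in(0,1)$ and $\varepsilon>0$. If $c\ge c_0(q,\varepsilon)$ is fixed and $\alpha\ge1-q/2+\varepsilon$, there are $\delta>0$ and a randomized polynomial-time algorithm, both depending on $p,q,c$, with the following property. With probability tending to one over $\mathcal G$, for every $r$ with $\big||S|-qn\big|\le n^{2/3}$ and every sealed attack,*
$$\mathbb E\,|\langle\hat r,x\rangle|\ge\delta .$$

In particular, the coalition may choose its members after seeing the network.

For the converse, let the $r_i$ be independent with $\Pr(r_i=1)=q$. Given $\mathcal G$, let $P$ be the law of $(r,J)$ under an attack. Let $Q$ be the law of independent ratings with mean $\mu$. Define
$$\mathrm{Adv}_D=\sup_F \mathbb E_PF(J),\qquad \mathrm{Corr}_D(u,v)=\sup_F\mathbb E_P[F(J)x_ux_v].$$
The suprema are over polynomials of degree at most $D$ with $\mathbb E_QF^2\le1$, whose coefficients may depend on $\mathcal G$. The normalization under $Q$ follows [16].

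**Theorem 2.** *Fix $q\in(0,1)$ and $\varepsilon>0$. If $c\ge c_0(q,\varepsilon)$ is fixed and $\alpha\le1-q/2-\varepsilon$, there are a sealed attack and constants $\gamma,C>0$ such that, for all large $n$,*
$$\mathbb E_{\mathcal G}\,\mathrm{Adv}_{\gamma n}^2\le C,\qquad \frac1{n^2}\sum_{u\ne v}\mathbb E_{\mathcal G}\,\mathrm{Corr}_{\gamma n}(u,v)^2\le\frac Cn .$$

By contrast, the products $\hat r_u\hat r_v$ from Theorem 1 have average correlation at least $\delta^2-o(1)$ with $x_ux_v$. Theorem 2 is the usual low-degree evidence of hardness. It is not a lower bound against all efficient algorithms. Part of the shift, however, holds unconditionally.

**Theorem 3.** *Let $q=1/2$, with independent uniform reputations. There are $\varepsilon_0>0$ and $c_0$ such that, for fixed $c\ge c_0$ and $\alpha\le1/2+\varepsilon_0$, some sealed attack makes $\langle\hat r,x\rangle\to0$ in probability for every estimator.*

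## 3 Auditing ratings

### 3.1 Preparation

Let $A$ be the adjacency matrix of $\mathcal G$. With probability tending to one, the following hold.

- **(G1)** For every fixed radius, all but $o(n)$ balls in $\mathcal G$ are trees, ignoring orientation.
- **(G2)** $\|A-\frac cn\mathbf 1\mathbf 1^T\|\le3\sqrt c$.
- **(G3)** Multiplying the entries of $A$ by independent uniform signs gives a matrix of expected norm at most $3\sqrt c$.

Property (G1) follows by counting short cycles. For (G2), the norm of a sum of $c$ independent uniform permutation matrices on $\mathbf 1^\perp$ tends in probability to $2\sqrt{c-1}$ [21].

For (G3) we use the following theorem of [22]. If every ball of some radius $\gg(\log\log n)^2$ in a $c$-regular graph contains at most one cycle, then a uniform signing has norm at most $2\sqrt{c-1}+o(1)$ with high probability. Apply it to the bipartite graph joining tails to heads. By the usual first-moment count, this graph satisfies the hypothesis at a radius of order $\log n$.

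We fix sets of graphs, of probability tending to one, on which (G1)–(G3) hold uniformly.

Choose $a>0$ with
$$1-q/2<a^2<\min(1,\,1-q/2+\varepsilon).$$
The algorithm first replaces each rating $J$, independently, by a sign of mean $a(J-\mu)/\sqrt\alpha$. This is possible for large $c$, because $a/\sqrt\alpha$ is bounded away from one and $a\theta/\sqrt\alpha=a/(2q\sqrt c)$. The attack remains sealed, and the honest ratings now have means
$$\mathbb EJ_{ij}=\tau x_j,\qquad \tau=a\sqrt{b/(qc)}. \tag{2}$$
We condition on the modified dishonest ratings. An *instance* then consists of a graph as above, a vector $r$ as in Theorem 1, and deterministic dishonest ratings.

### 3.2 Candidates

Let $w=s_1\cdots s_k$ be a word in the letters $+$ and $-$, and write $\bar s=-s$ and $w^*=\bar s_k\cdots\bar s_1$. A *walk of type $w$* crosses its $l$-th arc forwards if $s_l=+$ and backwards otherwise. It never immediately recrosses an arc in the opposite direction. Set
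$$U_w(i,j)=c^{-k/2}\sum_{\text{walks of type }w\text{ from }i\text{ to }j}\ \prod_eJ_e,\qquad U(\xi)=\sum_w\xi_wU_w .$$
Each coefficient vector $\xi$ is supported on words of a single length. We have $U_\varnothing=I$ and $U_w^T=U_{w^*}$. Separating the backtracking terms gives
$$U_sU_w=U_{sw}+1_{\{w=\bar sw'\}}\big(1-c^{-1}1_{\{w'\text{ begins with }s\}}\big)U_{w'} . \tag{3}$$

The vectors $U_w\mathbf 1$ are our first *candidates*. They include the majority score $U_-\mathbf 1$.

The other candidates come from *audits*. An audit has as parameters an integer $k\ge1$, positive rationals $K,N$, and rational vectors $\xi,\xi'$ of Euclidean norm at most one on words of length at most $k$. It runs as follows.

1. Hold out each arc independently with probability $1/(2k)$. Let $T,T'$ be $U(\xi),U(\xi')$ computed with the held-out ratings set to zero.
2. For a matrix $M$, give agent $i$ the score
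$$\sigma_i(M)=c^{-1/2}\sum_{j:\,(i,j)\text{ held out}}J_{ij}\,(TMT'^T)_{ij}.$$
3. Maximize $\langle\mathbf 1,\sigma(M)\rangle$, to accuracy $1/n$, subject to
$$M\succeq0,\quad M_{ii}\le K,\quad \operatorname{tr}M\le n,\quad \operatorname{tr}TMT^T\le N^2n,\quad \operatorname{tr}T'MT'^T\le N^2n .$$
4. Draw $\zeta\sim\mathcal N(0,M)$. The two candidates are $\sigma(M)$ and $T'\zeta$.

Call a sequence of instances with $n\to\infty$ *invisible* if $\mathbb E|\langle x,y\rangle|\to0$ for every candidate $y$.

**Proposition 4.** *For all sufficiently large $c$ there is no invisible sequence.*

*Proof of Theorem 1 from Proposition 4.* Given a candidate $y$ and an integer $L$, clip its coordinates to $[-L,L]$, divide by $L$, and draw signs $\hat r_i$ with these means. The moments $\mathbb Ey_i^2$ are bounded uniformly in $i$ and $n$, so
$$\mathbb E|\langle x,y\rangle|\le L\,\mathbb E|\langle x,\hat r\rangle|+O(1/L).$$

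List these countably many polynomial-time estimators. We claim there is an $\ell$ such that, on every instance with $n\ge\ell$, one of the first $\ell$ estimators has expected overlap at least $1/\ell$. Otherwise, one counterexample for each $\ell$ would form an invisible sequence. Running one of the first $\ell$ estimators, chosen uniformly, gives $\delta=\ell^{-2}$. ∎

## 4 Theoretical analysis

In this section $C$ denotes constants depending only on $q$. The symbol $o(1)$ refers to $n\to\infty$ with everything else fixed. A sequence of vectors is *bounded* if it is deterministic and its entries are bounded uniformly in $n$. That bound may depend on $c$.

### 4.1 Invisible attacks do not amplify

**Lemma 5.** *Fix $k_0$ and let $c\ge c_1(q,k_0)$. Along an invisible sequence, for every bounded $z$ and every $\xi$ on words of length $k\le k_0$,*
$$\limsup\mathbb E|U(\xi)z|^2\le C(k+1)^6\|\xi\|_2^2\,\limsup|z|^2 .$$

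*Proof.* By scaling we may assume $|z|\le1$ and $\|\xi\|_2\le1$, and prove the bound $C(k+1)^6$. Pass to a subsequence that realizes the left side and on which all limits $F(w)=\lim\mathbb E\langle z,U_wz\rangle$ exist. Let $H_l$ be the matrix $(F(u^*v))_{|u|=|v|=l}$, and put
$$m=\max(1,\|H_1\|,\dots,\|H_k\|).$$

*Step 1: norms.* Let $T$ be $U(\xi)$ with each arc deleted independently with probability $\varrho\ge0$. Expand $|Tz|^2$ over pairs of walks from a common vertex. By (G1) we may assume that they lie in a tree.

The two walks share an initial segment of type $o$ and length $k-l$, and then separate. The separated parts, of types $u$ and $v$, form a walk of type $u^*v$. Given that walk, the shared segment can be chosen in $\chi c^{k-l}$ ways. Here $\chi\in[0,1]$ depends only on $o$ and the first letters of $u$ and $v$. Hence
$$\lim\mathbb E|Tz|^2=\sum_{l=0}^k(1-\varrho)^{k+l}\sum_{o,u,v}\chi\,\xi_{ou}\xi_{ov}F(u^*v)\le2(k+1)m. \tag{4}$$
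The factor 2 comes from splitting $u$ and $v$ by their first letters. The same bound holds for shorter words.

Taking $\varrho=0$, it suffices to prove $m\le Ck^5$ for $k\ge1$. Decreasing $k$ if necessary, we may assume $m=\|H_k\|$.

*Step 2: an audit with a large value.* Split the columns of $H_k$ by their first letter and use $F(w^*)=F(w)$. We obtain new rational vectors $\xi,\xi'$ of norm at most one, on words of lengths $k$ and $k-1$ in some order, with
$$\sum_{u,v}\xi_u\xi'_vF(u^*{+}v)\ge m/2 .$$
Run the audit with these vectors, with $K\ge\sup\|z\|_\infty^2$, and with $2(k+1)m<N^2\le3(k+1)m$.

At $M=zz^T$ the objective sums over walks of type $u^*{+}v$ in which only the marked arc is held out. This has probability $\frac1{2k}(1-\frac1{2k})^{2k-1}\ge\frac1{2ek}$.

The objective, $|Tz|^2$ and $|T'z|^2$ are averages of bounded local functions of independent variables, so their variances are $O(1/n)$. By (4), $zz^T$ is therefore feasible with high probability. Since $M=0$ is always feasible, the audit's score vector satisfies
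$$\mathbb E\langle\mathbf 1,\sigma\rangle\ge\frac m{12k}-o(1).$$
By (1) and invisibility,
$$\mathbb E\langle\mathbf 1_S,\sigma\rangle\ge\frac{qm}{12k}-o(1). \tag{5}$$

We now bound the same quantity from above. Let $A'$ be the adjacency matrix of the held-out arcs. Let $Z_{ij}=(J_{ij}-\tau x_j)/\sqrt c$ on held-out arcs with honest tail, and $Z_{ij}=0$ elsewhere. Then
$$\langle\mathbf 1_S,\sigma\rangle=\mathbb E_\zeta\langle T\zeta,ZT'\zeta\rangle+\frac\tau{\sqrt c}\,\mathbb E_\zeta\langle\mathbf 1_S\,T\zeta,\,A'(x\,T'\zeta)\rangle. \tag{6}$$

*Step 3: the noise term.* Condition on the held-out set and the retained ratings. This fixes $T$, $T'$ and the feasible set, while the entries of $Z$ remain independent and centered. Symmetrization, contraction and (G3) give $\mathbb E\|Z\|\le12$.

By Appendix A, the left singular vectors of $T$ with singular value above $2(k+1)$ span a space $V$ of dimension $o(n)$. Take a $1$-net of the ball of radius $L_n$ in $(V,|\cdot|)$, and clip the coordinates of its points to $[-L_n,L_n]$. Call the result $\mathcal N$, and define $\mathcal N'$ from $T'$ in the same way. If $L_n\to\infty$ slowly enough, then $L_n^4\log(|\mathcal N||\mathcal N'|)=o(n)$. Hoeffding's inequality then gives
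$$\mathbb E\max_{y\in\mathcal N,\,y'\in\mathcal N'}|\langle y,Zy'\rangle|=o(1).$$

Clip the coordinates of $\zeta$ at a small constant multiple of $L_n$, so that $T\zeta$ and $T'\zeta$ have entries in $[-L_n,L_n]$. Because $M_{ii}\le K$, this changes $\zeta$ by $o(1)$ in mean square, uniformly over feasible $M$. The norms of $T$, $T'$ and $Z$ are bounded in $n$, so the resulting errors are $o(1)$.

Now $T\zeta$ and $T'\zeta$ lie within $\Delta=2(k+1)|\zeta|+1$ of $\mathcal N$ and $\mathcal N'$ respectively. Thus
$$|\langle T\zeta,ZT'\zeta\rangle|\le\max_{y,y'}|\langle y,Zy'\rangle|+\|Z\|\,\Delta\,(|T\zeta|+|T'\zeta|+\Delta).$$
Average over $\zeta$ and use the three trace constraints. The first term of (6) has expectation at most $Ck(N+k)+o(1)$.

*Step 4: the signal term.* Put $B=A'-A/(2k)$, so that $|B_{ij}|\le A_{ij}$. To bound $\langle y,By'\rangle$ for $|y|=|y'|=1$, split both vectors into coordinates above and below $L$ in absolute value.

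The large coordinates have normalized $\ell^1$ norm at most $1/L$. By (G2), terms involving them contribute at most $2c/L+6\sqrt c$. The remaining term is at most $L^2\max_{s,s'\in\{\pm1\}^n}\langle s,Bs'\rangle$, whose expectation is at most $CL^2\sqrt c$ by Hoeffding's inequality. Taking $L=c^{1/6}$ and using (G2) again gives
$$\mathbb E\Big\|A'-\frac c{2kn}\mathbf 1\mathbf 1^T\Big\|\le Cc^{5/6}.$$

Since $\tau\sqrt c\le C$, the second term of (6) has expectation at most
$$CN\,\mathbb E\big(\mathbb E_\zeta\langle x,T'\zeta\rangle^2\big)^{1/2}+Cc^{-1/6}N^2 .$$
Given $M$ and $T'$, the variable $\langle x,T'\zeta\rangle$ is a centered Gaussian. Its standard deviation is a constant multiple of its absolute mean, so the first summand is $o(1)$ by invisibility.

Combining both bounds with (5) and $N^2\le6km$, we obtain
$$m\le Ck^2(\sqrt{km}+k)+Cc^{-1/6}k^2m .$$
For large $c$ the last term is at most $m/2$, and $m\le Ck^5$ follows. ∎

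### 4.2 Relations imposed by honest agents

Let $\bar U_w$ be the walk sum built from the mean ratings $\bar J_e=\mathbb EJ_e$. A walk in a tree uses distinct arcs, so $|\bar U_wz-\mathbb EU_wz|=o(1)$ for bounded $z$. Under the hypotheses of Lemma 5, Jensen's inequality gives
$$\limsup|\bar U(\xi)z|\le C(k+1)^3\|\xi\|_2\limsup|z|. \tag{7}$$

Put $t=\bar U_+x$. Write $y\approx y'$ if $\limsup_n|y-y'|=O(c^{-1/2})$, with a constant depending only on $q$ and the words involved.

**Lemma 6.** *For each word $w$ and all large $c$, along an invisible sequence,*
$$\bar U_wt\approx\bar U_{w+}x+b\,1_{\{w=w'-\}}\bar U_{w'}x,\qquad \bar U_{w-}\mathbf 1_S\approx a\sqrt{qb}\,\bar U_wx .$$

*Proof.* Let $d_+(i)$ and $d_-(i)$ be the averages of $\bar J_e^2$ over arcs entering and leaving $i$ respectively. We claim that, for $z\in\{x,\mathbf 1_S\}$,
$$\bar U_w\bar U_sz\approx\bar U_{ws}z+1_{\{w=w'\bar s\}}\bar U_{w'}(d_sz). \tag{8}$$
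The last term accounts for an immediate return along the last arc of $w$. It overcounts only when $w'$ ends in $s$ and that arc is also the last arc of $w'$. The error is therefore a walk sum of type $w'$ with an extra factor $\bar J_e^2/c$ on its last arc.

Build this error one letter at a time, from the right. At each stage let $\phi(e)$ be the total of the walks with first arc $e$, and let $y_i$ be the total of those starting at $i$. Put $|\phi|^2=n^{-1}\sum_e\phi(e)^2$.

Initially $|\phi(e)|\le Cc^{-3/2}$, so $|\phi|+|y|\le Cc^{-1/2}$. Prepending a letter $s'$ gives
$$\phi'(e)=c^{-1/2}\bar J_e\big(y_j-\chi\phi(e)\big).$$
Here $j$ is the vertex reached by crossing $e$, and $\chi\in\{0,1\}$ indicates a change of direction. By Cauchy–Schwarz,
$$|\phi'|\le|y|+|\phi|,\qquad |y'|\le|\bar U_{s'}y|+|\phi| .$$
Together with (7), this proves (8).

By (2) and (G2),
$$d_+\approx b\mathbf 1,\qquad d_-\mathbf 1_S\approx0,\qquad \bar U_-\mathbf 1_S=\tau c^{-1/2}\,x\,(A^T\mathbf 1_S)\approx a\sqrt{qb}\,x .$$
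Substitute these in (8), using (7) to control the errors. ∎

Suppose, contrary to Proposition 4, that invisible sequences exist for arbitrarily large $c$. Take diagonal subsequences, first in $n$ and then in $c$, and define
$$f_{yz}(w)=\lim_c\lim_n\langle y,\bar U_wz\rangle,\qquad y,z\in\{x,t\}.$$
Write $f=f_{xx}$. By (7),
$$\sum_{|w|=k}f_{yz}(w)^2\le C(k+1)^6. \tag{9}$$

We have $f(\varnothing)=1$ and $f(w^*)=f(w)$. Invisibility gives $\langle x,\bar U_w\mathbf 1\rangle\to0$. Hence (1) and Lemma 6 yield
$$f(w-)=f(+w)=af(w), \tag{10}$$
$$\begin{aligned}f_{tx}(w)&=f(-w)+b\,1_{\{w=+w'\}}f(w'),\\ f_{tt}(w)&=f_{tx}(w+)+b\,1_{\{w=w'-\}}f_{tx}(w').\end{aligned} \tag{11}$$

### 4.3 The threshold

Let $Y_+$ and $Y_-=Y_+^*$ be noncommuting variables. Define a basis of the polynomials in them by
$$W_\varnothing=1,\qquad Y_sW_w=W_{sw}+1_{\{w=\bar sw'\}}W_{w'} .$$
This is the limit of (3) as $c\to\infty$. Call a function $\varphi$ on words *positive* if the linear functional $W_w\mapsto\varphi(w)$ is nonnegative on every polynomial of the form $\Pi^*\Pi$.

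For any fixed linear combination $v$ of $x$ and $t$, the function $f_{vv}$ is positive. Indeed, $\mathbb E|\Pi(U_+,U_-)v|^2\ge0$, and we may expand by (3) and pass to the limit.

Fix $0<g<h$ with $g^2+h^2<1$. Give a word the weight $\omega$ that has a factor $h$ for each pair of equal consecutive letters and a factor $g$ for each unequal pair. Put
$$\varphi^{ss'}=\sum_w\omega(sws')\varphi(w).$$
Since $\sum_{|w|=k}\omega(sws')^2\le(g^2+h^2)^{k+1}$, these series converge absolutely under (9).

**Lemma 7.** *If $\varphi$ is positive and $\sum_{|w|=k}\varphi(w)^2$ grows at most polynomially, then $\varphi^{-+}\ge0$.*

The proof is in Appendix B.

*Proof of Proposition 4.* Define
$$D^s=\sum_w\omega(-ws)f(-w),\qquad E=\sum_w\omega(-w+)f(-w+),\qquad X=1+D^- .$$
Split the sum $f^{ss'}$ by the first letter of $w$, and the sum $D^s$ by the last. By (10),
$$f^{ss'}=\omega(ss')+a\,\omega(s+)f^{+s'}+\omega(s-)D^{s'},\qquad D^s=\omega(+s)E+a\,\omega(-s)X .$$
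Also $f^{++}=f^{--}$, by the symmetry $w\mapsto w^*$. Set
$$\lambda_0=1-ah,\qquad\lambda_1=h\lambda_0+ag^2,\qquad\lambda_2=\lambda_0+bg^2 .$$
The relations then give
$$gE=\lambda_0X-1,\quad gD^+=\lambda_1X-h,\quad f^{+-}=gX/\lambda_0,\quad f^{++}=\lambda_1X/\lambda_0 .$$

From the first relation and from (11),
$$\begin{aligned}f^{-+}&=g+agf^{++}+hD^+,\\ f_{tx}^{-+}&=D^++bgf^{++},\\ f_{tt}^{-+}&=E+bgX+bg\,(D^-+bgf^{+-}).\end{aligned}$$
Moreover $f_{xt}^{-+}=f_{tx}^{-+}$. Substituting,
$$g\begin{pmatrix}f^{-+}&f_{tx}^{-+}\\f_{tx}^{-+}&f_{tt}^{-+}\end{pmatrix}=\frac X{\lambda_0}\begin{pmatrix}\lambda_1^2&\lambda_1\lambda_2\\\lambda_1\lambda_2&\lambda_2^2\end{pmatrix}-\begin{pmatrix}h^2-g^2&h\\h&1+bg^2\end{pmatrix}.$$

The attack enters only through the number $X$, which multiplies a matrix of rank one. The choice $v=\lambda_2x-\lambda_1t$ eliminates it. Lemma 7 applied to $f_{vv}$ therefore gives
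$$\lambda_2^2(h^2-g^2)-2\lambda_1\lambda_2h+\lambda_1^2(1+bg^2)\le0 .$$

Take $h=a$ and let $g^2\uparrow1-a^2$, which is allowed because $1/2<a^2<1$. The left side tends to
$$(1-a^2)^2\,(2a^2-1-b)\,(1+b-2ba^2).$$
All three factors are positive, since $(1+b)/2=1-q/2<a^2<1$. This contradiction proves Proposition 4, and with it Theorem 1. ∎

## 5 Attacks

In this section the permutations are unconditioned. This suffices, because the conditioning in section 2 has probability bounded away from zero.

The ratings issued by $i$ form a *row* $J=(J_1,\dots,J_c)$. Within a row we write $x_0=x_i$ and $x_l=x_{\pi_l(i)}$. Let $\nu$ be the law of a row under $Q$, and put
$$\tilde J_l=\frac{J_l-\mu}{\sqrt{1-\mu^2}},\qquad\vartheta=\frac{2q\theta}{\sqrt{1-\mu^2}} .$$

### 5.1 Quotas

The *balanced rule* draws ratings independently with means $\mu+2q\theta x_0x_l$. For an honest agent this mean is $\theta$ times the target's reputation, as required. For $\alpha\le1$ and large $c$ it also defines a sealed attack, which at $q=1/2$ is the reversal rule of [1].

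Its density with respect to $\nu$ is $\prod_l(1+\vartheta x_0x_l\tilde J_l)$. Its Kesten–Stigum point is $(2c-1)\vartheta^2=1$, which tends to $\alpha=1/2$.

In the *quota attack*, a dishonest agent first draws a provisional row by the balanced rule. Let $n_+$ be its number of positive ratings, $H$ its number of honest targets, and $O$ the number of honest targets rated positively. The agent replaces $O$ by an unbiased random rounding of $\mathbb E[O\mid H,n_+]$ to an adjacent integer. It then issues a uniformly chosen row with these counts. Such a row exists because the feasible values of $O$ form an interval of integers.

Expand the density of a row under this attack as
$$\mathcal L(J\mid x_0,\dots,x_c)=\sum_{B\subseteq\{0,\dots,c\}}\psi_B(J)\,x_B,\qquad x_B=\prod_{l\in B}x_l .$$

**Lemma 8.** *We have $\psi_\varnothing=1$, and $\psi_B=0$ when $|B|=1$. As $c\to\infty$, uniformly in $\alpha\le1$, for distinct $l,l'\ge1$,*
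$$c\,\mathbb E_\nu\psi_{\{0,l\}}^2=\alpha+o(1),\qquad c^2\,\mathbb E_\nu\psi_{\{l,l'\}}^2=(\alpha-b)^2+o(1).$$

*Proof.* Give the $c+1$ reputations their independent prior. Under the balanced rule the row has law $\nu$ given $x_0$, and $\psi_B=\mathbb E[x_B\mid J]$. The singleton coefficients vanish, while
$$\psi_{\{0,l\}}=\vartheta\tilde J_l,\qquad \psi_{\{l,l'\}}=\vartheta^2\tilde J_l\tilde J_{l'} .$$

Now condition on the rater being dishonest, and put $n_-=c-n_+$. Both rules are invariant under permuting targets and have the same law of $(H,n_+)$. In particular the row still has law $\nu$.

Given $(J,H,O)$, a target is honest with probability $O/n_+$ or $(H-O)/n_-$, according to its rating. This is linear in $O$, whose conditional mean is preserved. So $\psi_\varnothing$, the singleton coefficients and $\psi_{\{0,l\}}$ are unchanged.

The probability that two targets are both honest is quadratic in $O$. Its leading coefficient is $1/(n_\pm(n_\pm-1))$ for equal ratings and $-1/(n_+n_-)$ for unequal ones. If $|n_+-c/2|\le c^{2/3}$, this coefficient is $(4+o(1))J_lJ_{l'}/c^2$.

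The quota lowers $\mathbb E[O^2\mid n_+]$ by
$$\mathbb E[\operatorname{Var}(O\mid H,n_+)\mid n_+]=(1+o(1))\,qbc/4,$$
up to a rounding error of at most $1/4$. To verify this value, note that under the balanced rule, given $n_+$, the counts $O$ and $H-O$ are independent binomials. Each has variance $(1+o(1))qbc/2$. The upper bound follows by comparison with $\operatorname{Var}(O-H/2\mid n_+)$. The lower bound follows from the binomial local limit theorem and Fatou's lemma.

Consequently $\mathbb E[x_lx_{l'}\mid J,\text{dishonest}]$ changes by $-(1+o(1))J_lJ_{l'}/c$. The rater is dishonest with probability $b$ given $J$, so
$$c\,\psi_{\{l,l'\}}=(\alpha-b)J_lJ_{l'}+o(1).$$
The excluded rows have probability $\exp(-\Omega(c^{1/3}))$, and $\psi_{\{l,l'\}}$ is bounded in terms of $q$ alone. They are therefore negligible. ∎

### 5.2 Low-degree polynomials

*Proof of Theorem 2.* Constants may now depend on $c$. A polynomial of degree at most $\gamma n$ is a sum of functions of at most $\gamma n$ rows. Under $Q$ the factors $\mathcal L_i-1$ are independent and centered. Orthogonal projection therefore gives
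$$\mathrm{Corr}_{\gamma n}(u,v)^2\le\sum_{|I|\le\gamma n}\mathbb E_{x,x'}\Big[x_ux_vx'_ux'_v\prod_{i\in I}\sum_{|B|,|B'|\ge2}\mathbb E_\nu[\psi_B\psi_{B'}]\,x_Bx'_{B'}\Big]. \tag{12}$$
Here $x'$ is an independent copy of $x$, and the monomials in the $i$-th factor refer to row $i$. The same bound without $x_ux_vx'_ux'_v$ holds for $\mathrm{Adv}_{\gamma n}^2$.

*Subgraphs.* Join row $i$ to agent $\pi_l(i)$ by an edge of colour $l$, where $\pi_0$ is the identity. Up to relabelling the rows, this bipartite graph consists of $c+1$ independent uniform matchings.

Each term of (12) selects a subgraph, with the edges $B\cup B'$ at each row in $I$. The term vanishes unless $u$ and $v$ occur and all other nodes have degree at least two. Call $u$, $v$ and the nodes of degree at least three *special*.

The total absolute weight of a subgraph is at most a product of the following factors:

- a constant for each special node;
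- one for each other agent;
- $\mathbb E_\nu\psi_{\{l,l'\}}^2$ for each row of degree two with colours $l,l'$.

Consider an abstract coloured subgraph with $n_V$ nodes, $n_E$ edges and at most $\gamma n$ rows. Its expected number of copies is at most
$$n^{n_V-n_E}(1-\gamma)^{-n_E}/|\mathrm{Aut}|.$$
It decomposes into chains between special nodes and cycle components.

*Chains.* Along a chain, record whether each row is left by a nonzero colour or by colour $0$. In the second case, the next row cannot be entered by colour $0$. By Lemma 8, the sum over colourings is bounded using the transfer matrix
$$\mathcal T=\begin{pmatrix}\alpha'+\kappa&\alpha'\\\kappa&\alpha'\end{pmatrix},\qquad\alpha'=\alpha+o_c(1),\quad\kappa=(\alpha-b)^2+o_c(1).$$
We have $\det(I-\mathcal T)=(1-\alpha')^2-\kappa$. The hypothesis gives
$$1-\alpha-|\alpha-b|\ge\min(2\varepsilon,q),$$
so the spectral radius of $\mathcal T$ is below one for large $c$.

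For all small $\gamma$, the total weight of chains of all lengths is therefore at most a constant independent of $\gamma$, including the factor $(1-\gamma)^{-1}$ per edge. The same holds for single cycles. Because of the automorphism factors, all cycle components together contribute at most the exponential of that constant.

*Special nodes.* Suppose there are $j$ special nodes besides $u,v$, and $\ell$ chains. Then $2\ell\ge3j+2$ and $\ell\le(c+1)\gamma n$. The sides and colour sets of the special nodes can be chosen in at most $C^{j+2}$ ways, and their half-edges can be paired in at most $(2\ell)^\ell$ ways.

After summing over $u\ne v$, the expected contribution is at most
$$C^\ell\,\frac{\ell^\ell}{j!}\,n^{j+2-\ell}\le n\,C_1^\ell\Big(\frac\ell n\Big)^{\ell-j-1}\le n\,C_1^\ell\big((c+1)\gamma\big)^{(\ell-1)/3}.$$
For small $\gamma$ the sum over $j\le\ell$ and $\ell\ge1$ is $O(n)$.

Without $u$ and $v$ we have $2\ell\ge3j$, and the bound becomes $C_1^\ell((c+1)\gamma)^{\ell/3}$. Its sum is $O(1)$. ∎

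### 5.3 Unrestricted estimators

Add one more round of ratings, along a fresh permutation $\pi_{c+1}$, drawn by the balanced rule. For an estimate $\hat r$ computed without this round, put
$$\Xi=\frac1n\sum_i\hat r_i\,\hat r_{\pi_{c+1}(i)}\,\tilde J_{i,c+1}.$$
Chebyshev's and Hoeffding's inequalities give, for each fixed $s>0$,
$$\Xi=\vartheta\langle\hat r,x\rangle^2+o(1)\ \text{ in }P\text{-probability},\qquad Q(\Xi>s)\le e^{-\Omega(n)}. \tag{13}$$

For the quota attack, the extra round changes $\mathcal T$ by $O(1/c)$, so Theorem 2 still holds. An efficient estimator with positive overlap would thus give an efficient test with constant power and exponentially small false-positive rate, although the low-degree advantage is bounded. Theorem 3 uses (13) with a milder attack, for which the full likelihood ratio can be controlled.

*Proof of Theorem 3.* Now $x=r$, $\mu=0$ and $\alpha=c\theta^2\le1$. Let $z$ equal $1$ with probability $1-\eta$, and $1\pm\mathrm i$ with probability $\eta/2$ each, where $\mathrm i=\sqrt{-1}$. A dishonest row is drawn with density
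$$\mathbb E_z\prod_{l=1}^c(1-\theta z\,x_lJ_l)$$
with respect to $\nu$. This expression is real and integrates to one. For large $c$, each complex product has modulus at most $\exp\big(\alpha/(2(1-\theta)^2)\big)\le2$ times the product with $z=1$. The density is therefore nonnegative when $\eta\le1/3$.

Let $\Lambda$ be the likelihood ratio of the augmented data, restricted to reputation vectors with $|\sum_ir_i|\le n^{2/3}$. Fix two such vectors $r,r'$ and put $R=\langle r,r'\rangle$.

For each $l$, the pairs $(r,r')_{\pi_l(i)}$ are distributed as independent draws from their empirical law, conditioned on reproducing that law. The conditioning event has probability at least $(n+1)^{-4}$. The row factors in the second moment are nonnegative, so we may remove this conditioning at polynomial cost. Thus
$$\mathbb E_{\mathcal G}\mathbb E_Q\Lambda^2\le e^{o(n)}\,\mathbb E_{r,r'}\exp\{n(\Psi_c(R)+\theta^2R^2)\}.$$
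The term $\theta^2R^2$ accounts for the extra round, and
$$\Psi_c(R)=\frac{1+R}4\log\big[(1+\theta^2R)^c\,\mathbb E(1+\theta^2zz'R)^c\big]+\frac{1-R}2\log\mathbb E(1-\theta^2zR)^c,$$
with $z'$ an independent copy of $z$.

Since $\mathbb Ez=1$, we have $\Psi_c(0)=\Psi_c'(0)=0$. For small $\eta$, as $c\to\infty$, the function $\Psi_c$ converges in $C^2[-1,1]$, uniformly in $\alpha\le1$, to a function of the form
$$\alpha R^2-\eta(1-\cos\alpha R)+O(\eta^2R^2).$$
This is at most $(\alpha-0.4\,\eta\alpha^2+O(\eta^2))R^2$.

Choose $\eta$ small, then $\varepsilon_0$ small, then $c$ large. We obtain $\Psi_c(R)+\theta^2R^2\le\lambda R^2$ with $0<\lambda<1/2$, for all $\alpha\le1/2+\varepsilon_0$. Since $\mathbb Ee^{n\lambda R^2}\le(1-2\lambda)^{-1/2}$, the second moment is $e^{o(n)}$.

By Cauchy–Schwarz and the second part of (13), $P(\Xi>s)\to0$ for every $s>0$. The first part of (13) now gives $\langle\hat r,x\rangle\to0$ in probability. ∎

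## 6 Conclusions

When ratings are sealed and individually weak, reputations can be partly recovered against any coalition once the number of ratings per agent exceeds, to leading order,
$$\frac{2-q}{8q^2(2p-1)^2}.$$
Below this number, the quota attack defeats low-degree polynomials. Modelling the liars by the balanced rule, with independent noise, gives a Kesten–Stigum prediction that is smaller by the factor $2-q$. The extremal attack needs no coordination beyond each liar knowing which of its targets are honest.

Several questions remain. The overlap $\delta$ and the degree $c_0$ in Theorem 1 come from compactness arguments, and we have not shown that $\delta$ stays bounded below as $c$ grows. The information-theoretic threshold is not determined: for $q=1/2$ and large degree, our results place it between $\alpha=1/2+\varepsilon_0$ and $\alpha=3/4$. Small degrees, reciprocal ratings and coalitions that see the honest ratings in advance are not covered.

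## Appendix A. Singular values of walk sums

Let $T$ be a walk sum with arc weights in $[-1,1]$ and coefficients $\xi$ on words of length $k$, where $\|\xi\|_2\le1$. We show that, under (G1), only $o(n)$ singular values of $T$ exceed $2(k+1)$, uniformly in the weights.

First consider a rooted tree with in-degrees and out-degrees at most $c$. Every walk climbs $j$ steps to an apex $o$ and then descends $k-j$ steps. For a vector $y$ and a word $u$ of length $j$, put
$$y_o(u)=c^{-j/2}\sum_i|y_i|,$$
summing over descendants $i$ whose path to $o$ has type $u$. There are at most $c^j$ of them, so $\sum_{o,u}y_o(u)^2\le\|y\|_2^2$. Hence
$$|y^TTy'|\le\sum_{j=0}^k\sum_o\sum_{|u|=j,\,|v|=k-j}|\xi_{uv^*}|\,y_o(u)\,y'_o(v)\le(k+1)\|y\|_2\|y'\|_2 .$$

On $\mathcal G$ it follows that $(TT^T)^s_{ii}\le(k+1)^{2s}$ whenever the ball of radius $2ks$ around $i$ is a tree. The other diagonal entries are bounded and number $o(n)$. The fraction of singular values above $2(k+1)$ is therefore at most $4^{-s}+o(1)$, for every $s$.

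## Appendix B. Proof of Lemma 7

On the Hilbert space with orthonormal basis $e_w$ indexed by words, let $L_ue_w=e_{uw}$. Represent $Y_s$ by $L_s+L_{\bar s}^*$. Induction gives
$$W_w=\sum_{w=uv}L_u(L_{v^*})^*,\qquad W_we_\varnothing=e_w .$$
The operators $L_u$ of a given length are isometries with orthogonal ranges. Hence
$$\Big\|\sum_{|w|=k}\xi_wW_w\Big\|\le(k+1)\|\xi\|_2 .$$
The following series therefore converge in norm:
$$G_s=\sum_w\omega(sw+)W_w,\qquad R_s=\sum_w\omega(sw+)W_{sw}.$$

Splitting by the first letter, and using the recursion for $W_w$, gives
$$G_-=g(1+R_+)+hR_-,\qquad G_+=h(1+R_+)+gR_-,\qquad Y_sG_s=R_s+gG_{\bar s}.$$
Put $d=h^2-g^2\in(0,1)$. Eliminating $R_\pm$ yields
$$(h-dY_-)G_-=g(1-d)G_+,\qquad(h-dY_+)G_+=d+g(1-d)G_- .$$
Thus $\Theta G_-=gd(1-d)$, where
$$\Theta=(h-dY_+)(h-dY_-)-g^2(1-d)^2 .$$

The operator $\Theta$ is self-adjoint and has a bounded right inverse, so it is invertible. This holds at every point $(\rho g,\rho h)$ with $0<\rho\le1$. As $\rho\to0$, the corresponding operator is $\rho^2d+O(\rho^3)$, which is positive definite. By continuity, $\Theta$ is positive definite at $\rho=1$.

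The binomial series for $\Theta^{-1/2}$ now gives real polynomials $\Pi_j$ in $\Theta$, of degree $j$, for which $\|\Pi_j^2-G_-\|$ decays exponentially. The coefficients of $\Pi_j^2$ in the basis $W_w$ are the coordinates of $\Pi_j^2e_\varnothing$. They are supported on $|w|\le4j$ and are exponentially close, in $\ell^2$, to the numbers $\omega(-w+)$.

Because $\varphi$ grows at most polynomially, its functional evaluated at $\Pi_j^2$ tends to $\varphi^{-+}$. Each of these values is nonnegative, since $\Pi_j^2=\Pi_j^*\Pi_j$. ∎
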